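\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{lemma}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calU}{\mathcal{U}}

\begin{document}
\title{A Short Proof of Full Mergeability for\\ Relative Error Streaming Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relative-error quantile sketch summarizes $n$ items from an ordered universe so
that the rank of a query item can be recovered up to a factor of $1\pm\eps$, except
with probability $\delta$. Cormode, Karnin, Liberty, Thaler, and Vesel\'y showed that
$O(\eps^{-1}\log^{1.5}(\eps n)\sqrt{\log(1/\delta)})$ words suffice, even if $n$ is
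unknown and the sketch is assembled by arbitrary merge operations.

We give a short, self-contained proof of this theorem for its entire range of
parameters. The main idea is to end the $j$-th section of each buffer at a fixed
position proportional to $\sqrt{j}$. Sections then never need resizing, and a
quadratic potential, which is superadditive under merging, replaces the charging
argument. One stopped martingale completes the proof.
\end{abstract}

\section{Introduction}

Quantile sketches describe the distribution of a data set that is too large to keep.
The input consists of items $x_1,\dots,x_n$, not necessarily distinct, from a totally
ordered universe $\calU$, and the \emph{rank} of $y\in\calU$ is
$\rank(y)=|\{i : x_i\le y\}|$. An estimate $\hat{\rank}(y)$ has \emph{additive} error
$\eps$ if it is within $\eps n$ of $\rank(y)$, and \emph{relative} (or
\emph{multiplicative}) error $\eps$ if it is within $\eps\rank(y)$. Only the second
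guarantee remains informative far into the tail of the distribution.

\paragraph{Mergeability.}
When the data is spread over many machines, one wants to combine the sketches of two
inputs into a sketch of their union. A sketch is \emph{fully mergeable} if its space
and error bounds hold for every way of building it from one-item sketches by pairwise
merges~\cite{ACHPWY}. Reading a stream is the special case in which each merge adds
one item. As in~\cite{CKLTV}, the input and the pattern of merges do not depend on the
random bits.

\paragraph{The result.}
We reprove the main theorem of Cormode, Karnin, Liberty, Thaler, and
Vesel\'y~\cite{CKLTV}. A memory word holds one item or $O(\log n)$ bits, and in space
bounds $\log x$ stands for $\max\{1,\log_2 x\}$.

\begin{theorem}[{\cite[Theorem 1]{CKLTV}}]\label{thm:main}
Let $0<\eps\le 1$ and $0<\delta\le 0.5$. There is a randomized, comparison-based,
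fully mergeable sketch, computable in one pass with no advance knowledge of the input
size $n$, whose estimates satisfy
\[
\Pr\Big[\,|\hat{\rank}(y)-\rank(y)|>\eps\rank(y)\Big]<\delta
\qquad\text{for each } y\in\calU .
\]
For every outcome of the random bits, the number of memory words it uses is
\[
O\left(\eps^{-1}\cdot\log^{1.5}(\eps n)\cdot\sqrt{\log\frac1\delta}\right).
\]
\end{theorem}

The sketch we analyze is a variant of ReqSketch, the algorithm of~\cite{CKLTV}. The
only outside facts used are Markov's inequality and $\cosh x\le e^{x^2/2}$.

\paragraph{Technical overview.}
ReqSketch is a stack of buffers called \emph{compactors}. A full compactor removes
some of its largest items and passes every second one to the next level. Its buffer is
divided into sections of equal size, each with one bit of a binary counter, and the
carry of an increment decides how many sections are removed. The set bits record past
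compactions that have yet to be charged to removed items. Merging disturbs this record
in two ways. Counters are combined by bitwise OR, so a bit set in both is remembered
only once. Moreover, the section size must shrink as $n$ grows, which changes the
meaning of every bit.

One modification removes both difficulties. We let section $j$ end at position
$\kappa\sqrt j$, counted from the smallest item, where $\kappa$ depends only on $\eps$
and $\delta$. A growing input brings new sections into use and leaves the old ones in
place. Furthermore, $r$ items now fill $r^2/\kappa^2$ sections. If two buffers hold
$r'\ge r''$ items that are at most $y$, then after a merge these items fill
$2r'r''/\kappa^2$ more sections than they did separately. This surplus pays for
forgetting all the relevant bits of the second buffer, of which there are at most
$r''^2/\kappa^2$.

\paragraph{Organization of the paper.}
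Section~\ref{s:description} describes the sketch, Section~\ref{s:compactor} analyzes
one level, and Section~\ref{s:full} proves Theorem~\ref{thm:main}. Arbitrary merges
and unknown $n$ are allowed throughout.

\subsection{Detailed Comparison to Prior Work}

The bounds quoted here are for constant $\delta$.

\paragraph{Additive Error.}
Stacks of buffers with geometrically growing weights were used by Manku, Rajagopalan,
and Lindsay~\cite{MRL}. Agarwal et al.~\cite{ACHPWY} obtained a mergeable sketch by
choosing at random between the odd and the even positions of a buffer. Karnin, Lang,
and Liberty~\cite{KLL} reached the optimal size $O(1/\eps)$. Our stack of levels and
our rank estimator are the ones from this line of work.

\paragraph{Multiplicative Error.}
Any sketch must store $\Omega(\eps^{-1}\log(\eps n))$ items~\cite{CKMS,CKLTV}. Before
ReqSketch, the best comparison-based bounds were $O(\eps^{-2}\log(\eps^2n))$
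\cite{ZLXKW} and $O(\eps^{-1}\log^3(\eps n))$~\cite{ZW}. Gribelyuk, Sawettamalya, Wu,
and Yu~\cite{GSWY} later came close to the lower bound for streams. Domes and
Vesel\'y~\cite{DV26} recently achieved full mergeability in space
$O(\eps^{-1}\log(\eps n)(\log\eps^{-1}+\log\log(\eps n)))$ by allocating space among
the levels dynamically. Their bound is better than that of Theorem~\ref{thm:main} when
$\log\eps^{-1}\ll\sqrt{\log(\eps n)}$, and worse when
$\log\eps^{-1}\gg\sqrt{\log(\eps n)}$.

\paragraph{Proofs of Mergeability.}
The original proof~\cite[Section~6]{CKLTV} counts the compactions that affect a query
by a charging argument with eight cases. It then proves that ranks decay from level to
level, derives a preliminary error bound, and controls the variance through two further
inductions. Inputs so large that sections shrink to constant size are treated
separately.

The closest work to ours is the simplified proof of Domes and Vesel\'y~\cite{DV25}, a
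precursor of~\cite{DV26}. Their \emph{adaptive compactors} attach marks to items. They
keep a stack of markers, from which a canonical marking of the buffer is recovered.
This makes the charging transparent. In exchange, the algorithm has three kinds of
compaction and maintains eleven invariants, and the space bound needs a potential
argument of its own. The error analysis then follows the streaming analysis
of~\cite{CKLTV}. In the present proof, a compactor is just a buffer and a bit string,
there is one kind of compaction, and the space bound comes from the fact that a counter
does not overflow. We need no rank-decay lemma and no case distinction on $\eps$,
$\delta$, or $n$.

Several ingredients are borrowed. From~\cite{CKLTV} we take the protection of the
smallest items, the counter and its merging by OR, the growth of the capacity in
phases, and the observation that the protected items below $y$ have total weight at
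most the estimate of $y$. The language of marks is from~\cite{DV25}. Both papers keep
the product of section size and capacity essentially constant over time, and our
spacing is a static form of that rule. Stopping an exponential supermartingale is a
classical technique~\cite{Freedman}. It lets us avoid conditioning on a likely event.
(Domes and Vesel\'y~\cite{DV26} report a subtle gap in the probability analysis
of~\cite{CKLTV} and repair it in their own.) What this paper adds is the square-root
spacing and the potential argument of Lemma~\ref{lem:hits}.

\section{Description of the Algorithm}\label{s:description}

All sketches share the parameter
\[
\kappa=\left\lceil 20\,\eps^{-1}\sqrt{\ln(2/\delta)}\right\rceil .
\]
Each sketch counts the number $n$ of items it currently summarizes and derives two
integers from it:
\begin{equation}\label{eq:params}
L=\text{the least of } 1,4,16,\dots \text{ such that } n\le\kappa\cdot 2^{L},
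\qquad P=\kappa\sqrt L .
\end{equation}
Both are nondecreasing in $n$. We will see that $P$ items of each buffer are protected
from removal.

\subsection{The Compactor Object}

A compactor consists of a multiset $\calB$ of items, the \emph{buffer}, and a set $M$
of positive integers, the \emph{marks}. Algorithm~\ref{alg:compact} defines a
compaction. One may think of mark $j$ as the bit of the section between positions
$\kappa\sqrt{j-1}$ and $\kappa\sqrt j$ of the sorted buffer. A section is allowed to be
shorter than one slot. Lines~\ref{ln:mark} and~\ref{ln:unmark} increment a binary
counter whose least significant bit belongs to section $4L$.

\begin{algorithm}[ht]
\caption{\textsc{Compact}$(\calB,M,L)$}\label{alg:compact}
\begin{algorithmic}[1]
\State Let $j$ be the largest integer with $j\le 4L$ and $j\notin M$
\State Add $j$ to $M$ \label{ln:mark}
\State Sort $\calB$ and remove all but its $\lfloor\kappa\sqrt j\rfloor$ smallest items
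  \label{ln:remove}
\State Delete from $M$ all marks larger than $j$ \label{ln:unmark}
\State Let $z_1\le z_2\le\cdots$ be the removed items, and toss a fresh fair coin
\State \Return $z_1,z_3,\dots$ on heads, and $z_2,z_4,\dots$ on tails
\end{algorithmic}
\end{algorithm}

\subsection{The Full Sketch}

A sketch has a compactor $(\calB_h,M_h)$ at each level $h=0,1,\dots$. Levels that no
item has reached are empty and are not stored. The sketch of a single item holds that
item in $\calB_0$ and has no marks. Items at level $h$ have weight $2^h$, so a query
$y$ is answered by
\[
\hat{\rank}(y)=\sum_{h\ge0}2^h\cdot|\{x\in\calB_h : x\le y\}| .
\]

\subsection{Merge Operation}

Algorithm~\ref{alg:merge} merges two sketches, with $\uplus$ denoting multiset union.
A stream item is inserted by merging with its one-item sketch. Items are accessed only
through comparisons.

\begin{algorithm}[ht]
\caption{\textsc{Merge}$(S',S'')$}\label{alg:merge}
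\begin{algorithmic}[1]
\State Set $n=n'+n''$, compute $L$ and $P$ by~\eqref{eq:params}, and set $Z=\emptyset$
\For{$h=0,1,\dots$, as long as $Z\neq\emptyset$ or one of $S',S''$ stores level $h$}
  \State Set $\calB_h=\calB'_h\uplus\calB''_h\uplus Z$ and $M_h=M'_h\cup M''_h$
    \Comment{Union step}
  \State \textbf{if} $|\calB_h|>3P$ \textbf{then}
    $Z=\textsc{Compact}(\calB_h,M_h,L)$ \textbf{else} $Z=\emptyset$
\EndFor
\end{algorithmic}
\end{algorithm}

The history of a sketch is a binary \emph{merge tree}. Its leaves are the input items,
its internal nodes are merges, and its root produces the \emph{final sketch}. The
values $L$ and $P$ at a node depend only on the number of leaves below it, and they
never decrease on the way to the root.

\subsection{Outline of the Analysis}\label{s:outline}

Fix the input, the merge tree, and a query $y$. As in~\cite{CKLTV}, items $x\le y$ are
called \emph{important}. A compaction \emph{hits} $y$ if it removes at least one
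important item. For each level $h$, let
\begin{itemize}
\item $R_h$ be the number of important items that enter level $h$ anywhere in the tree,
  so $R_0=\rank(y)$;
\item $b_h$ be the number of important items at level $h$ of the final sketch;
\item $m_h$ be the number of level-$h$ compactions in the tree that hit $y$.
\end{itemize}
Thus the level-$h$ compactions remove $R_h-b_h$ important items in total.

Section~\ref{s:compactor} shows that $m_h\le48R_hb_h/\kappa^2$ for every outcome of the
coins. A hit at level $h$ contributes variance at most $4^h$. As long as
$2^hR_h\lesssim\rank(y)$, the total is therefore
\[
\sum_h4^hm_h\lesssim\frac{\rank(y)}{\kappa^2}\sum_h2^hb_h
=\frac{\rank(y)\,\hat{\rank}(y)}{\kappa^2},
\]
which suggests a standard deviation of order $\rank(y)/\kappa$. Section~\ref{s:full}
makes this calculation rigorous by stopping as soon as a running estimate exceeds
$2\rank(y)$.

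\section{Analysis of the Compactor}\label{s:compactor}

Everything in this section holds for all outcomes of the coins. We first check that
the counter never overflows.

\begin{lemma}\label{lem:counter}
Every compaction chooses $j>L$. Hence it keeps between $P$ and $2P$ items, and removes
more than $P\ge\kappa$ items.
\end{lemma}

\begin{proof}
The second sentence follows from $L<j\le4L$ and $|\calB|>3P$. We prove the first by
induction in the order of execution. Consider a level-$h$ compaction at a node $t$ with
values $n$ and $L$. Each earlier compaction removed more than $\kappa$ items, and no
input item enters level $h$ twice. So at most $n/\kappa\le2^L$ level-$h$ compactions
took place below $t$.

For the level-$h$ mark sets in the subtree of $t$, define
\[
c(M)=\sum_{i\in M,\ i>L}2^{4L-i}.
\]
This is $0$ at the leaves. It is also $0$ at any node with a value $L'<L$, since the
marks there are at most $4L'\le L$. At a node with value $L$, the union step gives
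$c(M'\cup M'')\le c(M')+c(M'')$. An earlier compaction at such a node replaces the
marks $j+1,\dots,4L$ by the mark $j>L$, and so adds exactly $1$ to $c$. Just before the
compaction at $t$ we therefore have $c(M)\le2^L<2^{3L}-1$. Hence one of
$L+1,\dots,4L$ is missing from $M$.
\end{proof}

\begin{lemma}\label{lem:size}
A buffer holds at most $3P$ items between merges and at most $12P$ items during a
merge. No level-$h$ buffer in the tree ever holds more than $12b_h$ important items.
\end{lemma}

\begin{proof}
A buffer with more than $3P$ items is cut to at most $2P$, which gives the first bound.
For the second, go up the levels of one merge, starting with $Z=\emptyset$. If
$|Z|\le6P$, then the union step yields at most $3P+3P+6P=12P$ items, so the next $Z$
again has at most $6P$ items.

Now suppose that a level-$h$ buffer holds $r$ important items at a node with value $P$.
Every later compaction on the path to the root keeps at least the $P$ smallest items.
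Thus $b_h\ge\min\{r,P\}\ge r/12$.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}\label{lem:hits}
For every level $h$, we have $m_h\le48\,R_hb_h/\kappa^2$.
\end{lemma}

\begin{proof}
For a level-$h$ compactor with $r$ important items and mark set $M$, define
\[
q=\frac{r^2}{\kappa^2},\qquad
\mu=\text{the length of }\ (0,q]\cap\bigcup_{i\in M}(i-1,i],\qquad
\Phi=q+\mu .
\]
In words, $q$ is the fractional number of sections filled by important items, and $\mu$
is the marked part of it. Clearly $0\le\Phi\le2q$.

\emph{Union step.} Name the two compactors so that $r'\ge r''$. Since $r\ge r'+r''$, we
have $r^2\ge r'^2+2r''^2$, that is, $q\ge q'+2q''$. Since $q\ge q'$ and
$M\supseteq M'$, we have $\mu\ge\mu'$. Therefore
\[
\Phi\ \ge\ q'+\mu'+2q''\ \ge\ \Phi'+\Phi'' .
\]

\emph{Compaction.} Suppose that it removes $d\ge0$ important items. We follow
Algorithm~\ref{alg:compact} line by line.
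\begin{itemize}
\item Line~\ref{ln:mark} adds the new mark $j$, which cannot lower $\Phi$. If the
  compaction hits $y$, then the integer $r$ exceeds $\lfloor\kappa\sqrt j\rfloor$, so
  $q>j$ and $\Phi$ rises by $1$.
\item Line~\ref{ln:remove} lowers $q$ by $(r^2-(r-d)^2)/\kappa^2\le2rd/\kappa^2$, and
  lowers $\mu$ by no more than that. As $r\le12b_h$ by Lemma~\ref{lem:size}, $\Phi$
  falls by at most $48b_hd/\kappa^2$.
\item Line~\ref{ln:unmark} does not change $\Phi$, because now $q\le j$.
\end{itemize}

Add up these changes over the merge tree. The potential is nonnegative at the leaves,
and the values of $d$ sum to $R_h-b_h$. At the root we end with $r=b_h$, so
\[
m_h-\frac{48\,b_h(R_h-b_h)}{\kappa^2}\ \le\ \Phi_{\mathrm{root}}\ \le\
\frac{2b_h^2}{\kappa^2},
\]
and the lemma follows.
\end{proof}

\section{Analysis of the Full Sketch}\label{s:full}

\begin{lemma}\label{lem:levels}
No item reaches level $H=1+\lceil\log_{3/2}\max\{1,n/\kappa\}\rceil$.
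\end{lemma}

\begin{proof}
A compaction removes some number $s>\kappa\ge2$ of items and outputs at most
$\lceil s/2\rceil\le2s/3$ of them. So at most $(2/3)^hn$ items enter level $h$ in the
whole tree. Level $H-1$ thus receives at most $\kappa$ items and is never compacted.
\end{proof}

Write $R=\rank(y)$. For $0\le h\le H$, let
\[
W_h=\sum_{g<h}2^gb_g+2^hR_h .
\]
This is the estimate we would obtain if level $h$ were never compacted. In particular,
$W_0=R$ and $W_H=\hat{\rank}(y)$. Let $\tau\ge1$ be the least $h$ with $W_h>2R$, and let
$\tau=H$ if there is none.

\begin{lemma}\label{lem:variance}
For every outcome of the coins, $\sum_{h<\tau}4^hm_h\le192R^2/\kappa^2$.
\end{lemma}

\begin{proof}
For $h<\tau$ we have $2^hR_h\le W_h\le2R$. Since $b_{\tau-1}\le R_{\tau-1}$, we also
have $\sum_{h<\tau}2^hb_h\le W_{\tau-1}\le2R$. Lemma~\ref{lem:hits} now gives
\[
\sum_{h<\tau}4^hm_h\le\frac{48}{\kappa^2}\sum_{h<\tau}(2^hR_h)(2^hb_h)
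\le\frac{48}{\kappa^2}\cdot2R\cdot2R .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Failure probability.} If $R=0$, then $\hat{\rank}(y)=0$. Assume $R>0$ and put
$\sigma^2=192R^2/\kappa^2$.

Assign an independent coin to each pair of a node and a level, and reveal the coins one
level at a time. Let $\E_h$ denote expectation conditioned on the coins of all levels
below $h$. A coin decides only which of the removed items move up. Hence the coins
below level $h$ determine all buffers and marks at levels $0,\dots,h$, throughout the
tree. In particular, they determine $W_0,\dots,W_h$, the numbers $m_0,\dots,m_h$, and
whether $h<\tau$.

Suppose that a level-$h$ compaction removes $d$ important items. These are
$z_1,\dots,z_d$, so it outputs $\lceil d/2\rceil$ important items on heads and
$\lfloor d/2\rfloor$ on tails. Twice this number, minus $d$, is $0$ for even $d$ and a
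uniform sign for odd $d$. Given the coins below level $h$, the increment
\[
W_{h+1}-W_h=2^h\big(2R_{h+1}-(R_h-b_h)\big)
\]
is therefore $2^h$ times a sum of at most $m_h$ independent uniform signs.

Fix a real $\lambda$. For $0\le h<H$, define
\[
F_h=\exp\Big(\lambda(W_{h+1}-W_h)-\tfrac12\lambda^24^hm_h\Big)\ \text{ if } h<\tau,
\qquad F_h=1\ \text{ otherwise.}
\]
From $\cosh x\le e^{x^2/2}$ we get $\E_h[F_h]\le1$. The factors $F_0,\dots,F_{h-1}$ are
determined by the coins below level $h$, so $\E[F_0F_1\cdots F_{H-1}]\le1$. By
Lemma~\ref{lem:variance}, this product is always at least
$\exp(\lambda(W_\tau-R)-\lambda^2\sigma^2/2)$. Hence
\[
\E\big[e^{\lambda(W_\tau-R)}\big]\le e^{\lambda^2\sigma^2/2}.
\]
By the definition of $\tau$, either $W_\tau=\hat{\rank}(y)$ or
$W_\tau-R>R\ge\eps R$. Markov's inequality with $\lambda=\pm\eps R/\sigma^2$ thus yields
\[
\Pr\big[|\hat{\rank}(y)-R|>\eps R\big]
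\le\Pr\big[|W_\tau-R|>\eps R\big]
\le2\exp\Big(-\frac{\eps^2R^2}{2\sigma^2}\Big)
=2\exp\Big(-\frac{\eps^2\kappa^2}{384}\Big)<\delta,
\]
where the last step uses $\eps^2\kappa^2\ge400\ln(2/\delta)$.

\emph{Space bound.} Since $\kappa\ge1/\eps$, both $L$ and $H$ are $O(\log(\eps n))$.
By Lemmas~\ref{lem:size} and~\ref{lem:levels}, there are at most $H$ levels, and each
holds $O(P)$ items, even during a merge. The marks of a level take $4L$ bits, which is
$O(1)$ words. The total number of words is
\[
O(HP)=O\big(H\kappa\sqrt L\big)
=O\left(\eps^{-1}\cdot\log^{1.5}(\eps n)\cdot\sqrt{\log\frac1\delta}\right).
\]
The merge tree was arbitrary, and each merge uses only the size of its own input. So
the sketch is fully mergeable and needs no advance knowledge of $n$.
\end{proof}

\section{Discussion and Open Problems}

With square-root spacing, the union step of Lemma~\ref{lem:hits} is the only point at
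which the error analysis has to account for merging. We have not optimized the
constants, and we do not claim that the proof applies verbatim to the equal-sized
sections of the original ReqSketch. Our choice of the cut position looks only at the
marks and at $L$, whereas the sketches of~\cite{GSWY,DV26} save space by reacting to
the order of the items. It would be interesting to know whether a similarly short
potential argument can reach their bounds.

\end{document}
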